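# The cost of stability in frequency-weighted $\mathcal H_2$ model reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-weighted reduction of a stable system may produce an unstable model. This paper characterizes the weights for which every such model can be exchanged for a stable one while the order and the weighted-$\mathcal H_2$ error grow only by bounded factors. The weights are bounded, may be matrix-valued, and satisfy the Szegő condition; the models have no poles on the imaginary axis. The criterion is a linear prediction condition that tests a single unstable pole. When it holds, it suffices to reflect the unstable poles, repeat each a fixed number of times, and solve one linear interpolation problem. Thus, if any procedure stabilizes first-order models at bounded cost, repeated reflection stabilizes models of every order at bounded cost. The error factors are explicit and depend neither on the system nor on the number of unstable poles. For scalar systems, an example shows that the order bound cannot in general be lowered by more than one state per unstable pole.

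*Keywords:* frequency weighting, stability, pole reflection, interpolation, $\mathcal H_2$ model reduction.

## 1. Introduction

Let
$$
\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf B\mathbf u,\qquad \mathbf y=\mathbf C\mathbf x+\mathbf D\mathbf u
$$
be a stable system with $n$ states, $m$ inputs, $p$ outputs and transfer function $\mathbf G$. Given a shaping filter $\mathbf W$, frequency-weighted model reduction looks for a model $\widehat{\mathbf G}$ of order $r\ll n$ that makes
$$
\|\mathbf G-\widehat{\mathbf G}\|_W=\Big(\frac1{2\pi}\int_{-\infty}^{\infty}\big\|(\mathbf G-\widehat{\mathbf G})(\imath\omega)\,\mathbf W(\imath\omega)\big\|_F^2\,d\omega\Big)^{1/2}
$$
small. The filter may single out a frequency band, or it may carry the closed-loop dynamics when $\mathbf G$ is a controller.

The reduced model should also be stable. Without a weight this costs nothing, since discarding the unstable part of $\widehat{\mathbf G}$ is an orthogonal projection of the error. A weight destroys this orthogonality, and an unstable model can then be far more accurate than any stable model of the same order.

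Halevi [9] derived necessary conditions for weighted-$\mathcal H_2$ optimality. Breiten, Beattie and Gugercin [2] recast them as interpolation conditions on a transformed system $\mathfrak F[\mathbf G]$ and obtained the large-scale algorithm NOWI. Stability of its output is not guaranteed, and it is a hypothesis of their exact interpolation result [2, Corollary 10]. Weighted balanced truncation [5] can also lose stability when the weights are two-sided. The method of [17] prescribes stable poles and fits the residues optimally, which leaves open where to place those poles.

Three remedies for an unstable model are familiar. One may discard its unstable part. The worst-case error factor is then the weighted norm of the Riesz projection, which is finite exactly under the Muckenhoupt $A_2$ condition [10, 14]; this already fails for $W(s)=1/(s+1)$. If $\mathbf W$ has order $n_w$ and a stable proper inverse, one may instead discard the unstable part of $\widehat{\mathbf G}\mathbf W$. This adds up to $n_w$ states, and $n_w=2n$ in the controller examples of [2]. Finally, one may reflect the unstable poles across the imaginary axis and fit again, as vector fitting does [8]. The algebra of this step is studied in [4, §4.1], and [1, §3.3] surveys its use and notes the lack of optimality guarantees. We know of no earlier general bound on the weighted error it causes.

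This paper makes three contributions, for bounded weights satisfying the Szegő condition (1). They are stated in terms of a number $\chi_k(\mathbf W)$ that measures how well $k$ copies of a reflected pole replace *one* unstable pole.

First, $k+1$ copies of each reflected pole stabilize an *arbitrary* model without imaginary poles, with error factor at most $1+425(k+1)^2\chi_k(\mathbf W)^2$. One more copy gives a factor linear in $\chi_k(\mathbf W)$. For systems with one input or one output, the case $k=0$ is ordinary pole reflection with no increase in order.

Second, the condition is necessary for every method. Stability costs only bounded factors in order and error if and only if some $\chi_k(\mathbf W)$ is finite.

Third, the condition holds uniformly on classes of scalar filters of unrestricted order and dynamic range, and the order bound is nearly attained.

Section 2 defines $\chi_k$ and proves the analytic estimates. Section 3 proves the error bounds, and Section 4 the characterization. Examples and conclusions follow in Sections 5 and 6.

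## 2. Stable approximation in a weighted-$\mathcal H_2$ norm

Write $s=x+\imath\omega$ and $\mathbb C_+=\{x>0\}$. Area measure is $dA$, the Wirtinger derivatives are $\partial$ and $\bar\partial$, and $|\cdot|$ is the Euclidean norm. On the imaginary axis, $\mathcal L_2$ has norm $\|\mathbf z\|^2=\frac1{2\pi}\int|\mathbf z|^2d\omega$. The orthogonal projections onto $\mathcal H_2$ and its complement are $\Pi_+$ and $\Pi_-$. The Poisson integral
$$
\mathcal P[F](\lambda)=\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Re}\lambda}{|\imath\omega-\lambda|^2}F(\imath\omega)\,d\omega
$$
reproduces functions in $\mathcal H_2$ or $\mathcal H_\infty$, and their adjoints.

A *system* is a proper rational matrix, and its *order* is its McMillan degree. Coefficients may be complex; real systems are addressed where they need comment. A rational matrix *has denominator* $q$ if multiplying it by $q$ gives a polynomial.

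Throughout, $\mathbf W$ is an $m\times m_w$ function in $\mathcal H_\infty$, not necessarily rational, with
$$
\int_{-\infty}^\infty\frac{\log\det\big(\mathbf W\mathbf W^*\big)(\imath\omega)}{1+\omega^2}\,d\omega>-\infty. \tag{1}
$$
For a rational filter this means full normal row rank. Zeros on the axis and at infinity are allowed.

By spectral factorization [16], there is an $m\times m$ function $\mathbf U\in\mathcal H_\infty$ with $\mathbf U^*\mathbf U=(\mathbf W\mathbf W^*)^T$ on the axis and $\mathbf U\mathcal H_2$ dense in $\mathcal H_2$. In particular, $\mathbf U(s)$ is invertible in $\mathbb C_+$. For a column $\mathbf f\in\mathcal L_2$ we have $\|\mathbf f^T\|_W=\|\mathbf U\mathbf f\|$ and
$$
\inf_{\mathbf h\in\mathcal H_2}\|\mathbf U(\mathbf f-\mathbf h)\|=\|\Pi_-(\mathbf U\mathbf f)\|. \tag{2}
$$
The infimum is unchanged if $\mathbf h$ is required to be rational.

For $\|\mathbf G\|_W<\infty$, put $\mathfrak F[\mathbf G]=\Pi_+(\mathbf G\mathbf W\mathbf W^*)$. This extends the map of [2], and $\langle\mathbf G,\mathbf H\rangle_W=\langle\mathfrak F[\mathbf G],\mathbf H\rangle$ for $\mathbf H\in\mathcal H_2$.

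For $\lambda\in\mathbb C_+$ and an integer $k\ge0$, let $\chi_k(\lambda)$ be the least number such that, for every $\mathbf f=\mathbf c/(s-\lambda)$ with $\mathbf c\in\mathbb C^m$,
$$
\min_{\mathbf h_1,\dots,\mathbf h_k\in\mathbb C^m}\Big\|\mathbf U\Big(\mathbf f-\sum_{j=1}^k\frac{\mathbf h_j}{(s+\bar\lambda)^j}\Big)\Big\|\le\chi_k(\lambda)\,\|\Pi_-(\mathbf U\mathbf f)\|. \tag{3}
$$
Set $\chi_k(\mathbf W)=\sup_{\lambda\in\mathbb C_+}\chi_k(\lambda)$ and $b_\lambda(s)=(s-\lambda)/(s+\bar\lambda)$.

**Lemma 1.** *The number $\chi_k(\lambda)$ is the least $\chi$ with the following property. For every $\mathbf c\in\mathbb C^m$ there is a proper column $\mathbf v$ with denominator $(s+\bar\lambda)^k$ such that*
$$
\mathbf v(\lambda)=\mathbf c,\qquad \mathcal P\big[|\mathbf U\mathbf v|^2\big](\lambda)\le\chi^2|\mathbf U(\lambda)\mathbf c|^2 .
$$

*Proof.* The differences in (3) are exactly the functions $\mathbf v/(s-\lambda)$ with $\mathbf v$ proper, of denominator $(s+\bar\lambda)^k$, and $\mathbf v(\lambda)=\mathbf c$. Also $\Pi_-(\mathbf U\mathbf f)=\mathbf U(\lambda)\mathbf c/(s-\lambda)$. Square (3) and multiply by $2\operatorname{Re}\lambda$. $\square$

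Taking $\mathbf v=\mathbf c$ shows that $\chi_k(\lambda)$ is locally bounded.

For $m=1$, the change of variable $b_\lambda$ turns $|U|^2$ into the spectral density of a stationary sequence. Then $\chi_k(\lambda)^2$ is the prediction error variance from $k$ past values divided by that from the whole past. In particular,
$$
\chi_0(\lambda)^2=\frac{\mathcal P[|U|^2](\lambda)}{\exp\mathcal P[\log|U|^2](\lambda)},
$$
so $\chi_0(W)<\infty$ is the invariant $A_\infty$ condition of Treil, Volberg and Zheng [15].

### 2.1. Estimates near the unstable poles

Fix $k\ge0$ and $\lambda_1,\dots,\lambda_\nu\in\mathbb C_+$, with $\nu\ge1$ and repetitions allowed. Define
$$
b=\prod_{j=1}^\nu b_{\lambda_j},\qquad \delta=\frac1{2k+2},\qquad a=\frac b\delta,\qquad \Omega=\{s\in\mathbb C_+:|a(s)|<1\}.
$$
The closure of $\Omega$ is a compact subset of $\mathbb C_+$. For vector functions on $\Omega$, put
$$
[F]^2=\frac1\pi\int_\Omega x\,|a'|^2|F|^2\,dA .
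$$
Let $L=\frac12+\log(1/\delta)$ and $\kappa=\sqrt{eL}$. Then $3.24\le\kappa^2\le3.25(k+1)$.

**Lemma 2.** *Let $u$ be subharmonic in $\mathbb C_+$ and smooth in $\Omega$, with $0\le u\le\mathcal P[|\mathbf z|^2]$ for some $\mathbf z\in\mathcal L_2$. Then*
$$
\frac1\pi\int_\Omega x\,\partial\bar\partial u\,dA\le\tfrac12\|\mathbf z\|^2 .
$$

*Proof.* By the Riesz decomposition [12, §4.5], the Green potential of the Riesz measure of $u$ is at most $H-u$ for every harmonic majorant $H$. Hence, for real $\tau>0$,
$$
\frac2\pi\int_\Omega\log\Big|\frac{\tau+\bar s}{\tau-s}\Big|\,\partial\bar\partial u\,dA\le\mathcal P[|\mathbf z|^2](\tau)\le\frac{2\|\mathbf z\|^2}{\tau}.
$$
Multiply by $\tau$ and let $\tau\to\infty$. The logarithm multiplied by $\tau$ tends to $2x$, and Fatou's lemma applies. $\square$

We next use Uchiyama's exponential weight; see [11]. Put
$$
\psi=\begin{cases}\log\delta+\frac12(|a|^2-1)&\text{in }\Omega,\\ \log|b|&\text{in }\mathbb C_+\setminus\Omega,\end{cases}
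\qquad \theta=e^{\psi/L}\in[e^{-1},1].
$$
The function $\psi$ is a convex increasing function of $\log|a|$, so it is subharmonic. For any analytic vector $F$, the function $\theta|F|^2=\exp(\psi/L+\log|F|^2)$ is therefore subharmonic. In $\Omega$,
$$
\partial\bar\partial(\theta|F|^2)=\theta\Big|F'+\frac{\partial\psi}{L}F\Big|^2+\frac{\theta|a'|^2|F|^2}{2L}\ge\frac{|a'|^2|F|^2}{2\kappa^2}. \tag{4}
$$
For $\phi\in\mathcal H_2$, Lemma 2 applied to $\theta|\phi|^2$ and to $|\phi|^2$ gives
$$
[\phi]\le\kappa\|\phi\|,\qquad \frac1\pi\int_\Omega x|\phi'|^2dA\le\tfrac12\|\phi\|^2. \tag{5}
$$

The next lemma bounds a sum of residues without any separation assumption on the poles. Its integration by parts follows Wolff's proof of the corona theorem [6, Ch. VIII].

**Lemma 3.** *Let $\Gamma$ be an analytic row in $\mathbb C_+$ and $\phi$ a column in $\mathcal H_2$. The residues in $\mathbb C_+$ satisfy*
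$$
\Big|\sum\operatorname{res}\frac{\Gamma\phi}{b}\Big|\le\frac{12\kappa}{\delta}\,[\Gamma]\,\|\phi\| .
$$

*Proof.* Let $S=\sum\operatorname{res}(\Gamma\phi/a)$ and $t=\max(1-|a|^2,0)$. For all but finitely many $\tau\in(0,1)$, the residue theorem and Stokes' theorem give
$$
\tau S=\frac1{2\pi\imath}\oint_{|a|^2=\tau}\Gamma\phi\,\bar a\,ds=\frac1\pi\int_{|a|^2<\tau}\Gamma\phi\,\overline{a'}\,dA .
$$
Integrating over $\tau$ yields $S=\frac2\pi\int t\,\Gamma\phi\,\overline{a'}\,dA$. This integrand is Lipschitz and has compact support in $\mathbb C_+$. Integrate by parts, using $\partial x=\frac12$. With $Y=t\Gamma'-2\bar aa'\Gamma$, the result is
$$
S=-\frac4\pi\int_\Omega x\,\overline{a'}\,\big(Y\phi+\bar aa'\Gamma\phi+t\Gamma\phi'\big)\,dA. \tag{6}
$$

Direct differentiation in $\Omega$ gives
$$
\partial\bar\partial(t^2|\Gamma|^2)=|Y|^2-2|a'|^2|\Gamma|^2 .
$$
The function $t^2|\Gamma|^2$ has compact support and a Lipschitz gradient, and $x$ is harmonic. Green's formula therefore gives $\frac1\pi\int_\Omega x|Y|^2dA=2[\Gamma]^2$. Apply the Cauchy–Schwarz inequality and (5) to (6):
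$$
|S|\le4\big((\sqrt2+1)\kappa+2^{-1/2}\big)[\Gamma]\,\|\phi\|\le12\kappa\,[\Gamma]\,\|\phi\| .
$$
Divide by $\delta$. $\square$

The last estimate uses a function of the type employed by Culiuc and Treil [3] for the matrix-weighted Carleson embedding. The constant in their theorem depends on the matrix size, which here grows with $\nu$. We avoid that dependence by keeping the perturbed inverse $\mathbf Q^{-1}$ in the conclusion.

**Lemma 4.** *Let $\mathbf E$ be a matrix function in $\mathcal H_\infty$ whose columns are linearly independent over $\mathbb C$. Put*
$$
\mathbf M=\mathcal P[\mathbf E^*\mathbf E],\qquad \mathbf Q=2\mathbf M-\theta\,\mathbf E^*\mathbf E .
$$
*Then $0<\mathbf M\le\mathbf Q\le2\mathbf M$ in $\mathbb C_+$. For $\mathbf z\in\mathcal L_2$ and $\mathbf w=\mathcal P[\mathbf E^*\mathbf z]$:*

*a.* $\;[\mathbf E\mathbf Q^{-1}\mathbf w]\le\kappa\|\mathbf z\|$;

*b.* $\;\displaystyle\frac1\pi\int_\Omega x\,\big|\mathbf M^{1/2}\bar\partial(\mathbf M^{-1}\mathbf w)\big|^2dA\le\tfrac12\|\mathbf z\|^2$.

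*Proof.* Independence of the columns gives $\mathbf M>0$, and Jensen's inequality gives $\mathbf E^*\mathbf E\le\mathbf M$. The matrix inequalities follow.

Let $\mathbf N$ be either $\mathbf M$ or $\mathbf Q$, and consider
$$
u=\mathbf w^*\mathbf N^{-1}\mathbf w=\max_\eta\big(2\operatorname{Re}\eta^*\mathbf w-\eta^*\mathbf N\eta\big).
$$
For each constant vector $\eta$, the expression in parentheses is subharmonic. It is also at most
$$
\mathcal P\big[2\operatorname{Re}(\mathbf E\eta)^*\mathbf z-|\mathbf E\eta|^2\big]\le\mathcal P[|\mathbf z|^2].
$$
Since $u$ is continuous and nonnegative, and smooth in $\Omega$, Lemma 2 applies to it.

Put $\xi=\mathbf N^{-1}\mathbf w$. Two differentiations along either coordinate in $\Omega$ give
$$
\ddot u=2\operatorname{Re}\xi^*\ddot{\mathbf w}-\xi^*\ddot{\mathbf N}\xi+2\dot\xi^*\mathbf N\dot\xi .
$$
Because $\mathbf w$ is harmonic,
$$
\partial\bar\partial u=|\mathbf N^{1/2}\partial\xi|^2+|\mathbf N^{1/2}\bar\partial\xi|^2-\xi^*(\partial\bar\partial\mathbf N)\xi .
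$$
For $\mathbf N=\mathbf M$ the last term vanishes, which proves (b). For $\mathbf N=\mathbf Q$, inequality (4) gives $-\partial\bar\partial\mathbf Q\ge|a'|^2\mathbf E^*\mathbf E/(2\kappa^2)$, which proves (a). $\square$

## 3. Frequency-weighted interpolation with reflected poles

Keep the notation of Section 2.1 and put $q=\prod_j(s+\bar\lambda_j)$. The space
$$
\mathcal K_\ell=\mathcal H_2\ominus b^\ell\mathcal H_2
$$
consists of the strictly proper functions with denominator $q^\ell$. We use this notation for both columns and matrices. Set
$$
\chi=\sup_{\lambda\in\Omega}\chi_k(\lambda),\qquad K_1=425(k+1)^2\chi^2,\qquad K_2=200(k+1)^3\chi. \tag{7}
$$
The number $\chi$ is always finite, and $\chi\le\chi_k(\mathbf W)$.

**Proposition 5.** *Let $\mathbf f$ be a strictly proper column with denominator $\prod_j(s-\lambda_j)$. For $d=1,2$,*
$$
\min_{\mathbf h\in\mathcal K_{k+d}}\|\mathbf U(\mathbf f-\mathbf h)\|\le K_d\,\|\Pi_-(\mathbf U\mathbf f)\| .
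$$

*Proof.* Let $\mathbf h$ be the minimizer and put $\mathbf z=\mathbf U(\mathbf f-\mathbf h)$. The normal equations say that $\mathbf U^*\mathbf z\perp\mathcal K_{k+d}$. Thus, on the axis,
$$
\mathbf U^*\mathbf z=\gamma^*+b^{k+d}\mathbf g, \tag{8}
$$
where the row $\gamma$ and the column $\mathbf g$ belong to $\mathcal H_2$. Since $\mathbf f\perp\mathcal H_2$, Cauchy's formula gives
$$
\|\mathbf z\|^2=\frac1{2\pi}\int(\mathbf U^*\mathbf z)^*\mathbf f\,d\omega=\frac1{2\pi}\int\gamma\mathbf f\,d\omega=-\sum\operatorname{res}(\gamma\mathbf f).
$$
Define
$$
\Gamma=\gamma\mathbf U^{-1},\qquad \phi=b\,\Pi_-(\mathbf U\mathbf f)=\mathbf Ub\mathbf f-b\,\Pi_+(\mathbf U\mathbf f)\in\mathcal H_2 .
$$
The functions $\Gamma\phi/b$ and $\gamma\mathbf f$ differ by a function analytic in $\mathbb C_+$. By Lemma 3,
$$
\|\mathbf z\|^2\le\frac{12\kappa}{\delta}\,[\Gamma]\,\|\Pi_-(\mathbf U\mathbf f)\|. \tag{9}
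$$
It remains to bound $[\Gamma]$ in terms of $\|\mathbf z\|$.

*Step 1: use of the one-pole condition.* Let the columns of $\mathbf V$ be a basis of the proper columns with denominator $q^k$. Put $\mathbf E=\mathbf U\mathbf V$ and define $\mathbf M$, $\mathbf Q$ as in Lemma 4. We claim that
$$
\mathbf E\mathbf M^{-1}\mathbf E^*\ge\widetilde\chi^{-2}\mathbf I\quad\text{in }\Omega,\qquad\text{where }\widetilde\chi=\chi(1-\delta)^{-k}. \tag{10}
$$
Fix $\lambda\in\Omega$ and $\mathbf y\in\mathbb C^m$. Take $\mathbf v$ from Lemma 1 with $\mathbf c=\mathbf U(\lambda)^{-1}\mathbf y$, and set
$$
\rho(s)=\frac{1-\overline{b(\lambda)}\,b(s)}{1-|b(\lambda)|^2}.
$$
Then $\rho(\lambda)=1$, and $|\rho|\le(1-\delta)^{-1}$ on the axis. Substitution shows that the polynomial $q\rho$ vanishes at $-\bar\lambda$. Hence $\rho^k\mathbf v$ is proper with denominator $q^k$, so it equals $\mathbf V\eta$ for a constant vector $\eta$. We have $\mathbf E(\lambda)\eta=\mathbf y$ and $\eta^*\mathbf M(\lambda)\eta\le\widetilde\chi^2|\mathbf y|^2$. At the point $\lambda$, the Cauchy–Schwarz inequality gives
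$$
|\mathbf y|^4=|\mathbf y^*\mathbf E\eta|^2\le(\mathbf y^*\mathbf E\mathbf M^{-1}\mathbf E^*\mathbf y)\,\widetilde\chi^2|\mathbf y|^2 .
$$
This proves (10).

*Step 2: recovery of $\Gamma$ from Poisson integrals.* On the axis, $b^k\mathbf V^*$ agrees with a proper rational matrix with denominator $q^k$. Therefore $\beta=b^k\mathbf V^*\mathbf g$ is the boundary function of an element of $\mathcal H_2$. For $0\le j\le d$, equation (8) gives
$$
\mathbf E^*\bar b^{\,j}\mathbf z=(b^j\gamma\mathbf V)^*+b^{d-j}\beta
$$
on the axis. Since $\gamma\mathbf V=\Gamma\mathbf E$, taking Poisson integrals yields
$$
\mathbf w_j:=\mathcal P[\mathbf E^*\bar b^{\,j}\mathbf z]=\bar b^{\,j}\mathbf E^*\Gamma^*+b^{d-j}\beta\qquad\text{in }\mathbb C_+. \tag{11}
$$
In particular,
$$
\mathbf w_0-b\,\mathbf w_1=(1-|b|^2)\,\mathbf E^*\Gamma^*. \tag{12}
$$
Note that $\|\bar b^{\,j}\mathbf z\|=\|\mathbf z\|$.

*Step 3: the case $d=1$.* Multiply (12) by $\mathbf E\mathbf Q^{-1}$. By (10), $\mathbf E\mathbf Q^{-1}\mathbf E^*\ge\frac12\widetilde\chi^{-2}\mathbf I$ in $\Omega$. Lemma 4a now gives
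$$
[\Gamma]\le\frac{2\widetilde\chi^2(1+\delta)}{1-\delta^2}\,\kappa\|\mathbf z\|=\frac{2\kappa\chi^2}{(1-\delta)^{2k+1}}\|\mathbf z\|\le2e\kappa\chi^2\|\mathbf z\| .
$$
Insert this in (9) and use $24e\kappa^2/\delta\le425(k+1)^2$.

*Step 4: the case $d=2$.* Put $\xi_j=\mathbf M^{-1}\mathbf w_j$. Equation (11) implies
$$
\bar b\,\xi_0-(1+|b|^2)\xi_1+b\,\xi_2=0 .
$$
Apply $\bar\partial$ and use (12):
$$
\overline{b'}\,(1-|b|^2)\,\mathbf M^{-1}\mathbf E^*\Gamma^*=-\bar b\,\bar\partial\xi_0+(1+|b|^2)\,\bar\partial\xi_1-b\,\bar\partial\xi_2 .
$$
Multiply by $\mathbf M^{1/2}$. By (10), the left side then has norm at least $\delta(1-\delta^2)|a'||\Gamma|/\widetilde\chi$ in $\Omega$. Lemma 4b bounds each term on the right, so
$$
[\Gamma]\le\frac{(1+\delta)^2\,\widetilde\chi}{\sqrt2\,\delta(1-\delta^2)}\|\mathbf z\|\le\frac{3\chi}{\sqrt2\,\delta}\|\mathbf z\| .
$$
Here we used $(1-\delta)^{k+1}\ge\frac12$. Insert this in (9) and use $36\kappa/(\sqrt2\,\delta^2)\le200(k+1)^3$. $\square$

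Now let $\widehat{\mathbf G}$ be a system without poles on the imaginary axis. Write $\widehat{\mathbf G}=\widehat{\mathbf G}_++\widehat{\mathbf G}_-$, where $\widehat{\mathbf G}_+$ is stable and $\widehat{\mathbf G}_-$ is strictly proper with all poles in $\mathbb C_+$. Choose the $\lambda_j$ so that $\prod_j(s-\lambda_j)$ is the least common denominator of the entries of $\widehat{\mathbf G}_-$.

**Theorem 6.** *Let $\mathbf W\in\mathcal H_\infty$ satisfy (1), and let $\mathbf G$ be a stable $p\times m$ system. Let $\widehat{\mathbf G}$ be as above, with $\widehat{\mathbf G}_-\neq0$ and $\|\mathbf G-\widehat{\mathbf G}\|_W<\infty$.*

*For each $\ell\ge1$ there is exactly one $\mathbf G_\ell\in\widehat{\mathbf G}_++\mathcal K_\ell$ such that $\mathfrak F[\mathbf G-\mathbf G_\ell]$ vanishes at the zeros of $b^\ell$, counted with multiplicity. It is stable, and*
$$
\operatorname{ord}\mathbf G_\ell\le\operatorname{ord}\widehat{\mathbf G}_++\ell\min(m,p)\operatorname{ord}\widehat{\mathbf G}_- .
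$$
*For every $k\ge0$, with $\chi\le\chi_k(\mathbf W)$ defined by (7),*
$$
\begin{aligned}
\|\mathbf G-\mathbf G_{k+1}\|_W&\le\big(1+425(k+1)^2\chi^2\big)\,\|\mathbf G-\widehat{\mathbf G}\|_W,\\
\|\mathbf G-\mathbf G_{k+2}\|_W&\le\big(1+200(k+1)^3\chi\big)\,\|\mathbf G-\widehat{\mathbf G}\|_W .
\end{aligned}
$$
*If $\mathbf G$, $\widehat{\mathbf G}$ and $\mathbf W$ are real, so is $\mathbf G_\ell$.*

*Proof.* The interpolation conditions mean that $\mathfrak F[\mathbf G-\mathbf G_\ell]\perp\mathcal K_\ell$. These are the normal equations for minimizing the weighted error over $\widehat{\mathbf G}_++\mathcal K_\ell$. By (1), $\|\cdot\|_W$ is a norm on the finite-dimensional space $\mathcal K_\ell$, so the minimizer exists and is unique. For real data, uniqueness makes it real.

A proper $p\times m$ matrix with denominator $q^\ell$ has order at most $\ell\nu\min(m,p)$. Since $\nu\le\operatorname{ord}\widehat{\mathbf G}_-$, the order bound follows.

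Let $\mathbf f_i^T$ and $\mathbf g_i^T$ be the rows of $\widehat{\mathbf G}_-$ and $\mathbf G-\widehat{\mathbf G}_+$. Then $\mathbf U\mathbf g_i\in\mathcal H_\infty\cap\mathcal L_2\subset\mathcal H_2$, and so
$$
\sum_i\|\Pi_-(\mathbf U\mathbf f_i)\|^2\le\sum_i\|\mathbf U(\mathbf f_i-\mathbf g_i)\|^2=\|\mathbf G-\widehat{\mathbf G}\|_W^2 .
$$
Proposition 5, applied row by row, gives $\mathbf H\in\mathcal K_{k+d}$ with $\|\widehat{\mathbf G}_--\mathbf H\|_W\le K_d\|\mathbf G-\widehat{\mathbf G}\|_W$. Hence
$$
\|\mathbf G-\mathbf G_{k+d}\|_W\le\|\mathbf G-\widehat{\mathbf G}_+-\mathbf H\|_W\le(1+K_d)\|\mathbf G-\widehat{\mathbf G}\|_W. \qquad\square
$$

If $\widehat{\mathbf G}$ is already stable, set $\mathbf G_\ell=\widehat{\mathbf G}$. The theorem makes no assumption about how $\widehat{\mathbf G}$ was obtained. Enlarging the trial space, for instance by also refitting the stable residues, can only reduce the error.

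An output weight $\mathbf W_o\in\mathcal H_\infty$ is covered when $\mathbf W_o^T$ satisfies (1). Apply the theorem to $\operatorname{vec}(\mathbf G)^T$ with the weight $\mathbf W\otimes\mathbf W_o^T$. The order bound for the $p\times m$ model persists because the denominator is scalar.

> **Algorithm: $\ell$-fold reflection**
>
> 1. Split $\widehat{\mathbf G}=\widehat{\mathbf G}_++\widehat{\mathbf G}_-$, and form $b$ and $q$.
> 2. Evaluate the Hermite data of $\mathfrak F[\mathbf G-\widehat{\mathbf G}_+]$ at the zeros of $b^\ell$.
> 3. Find the strictly proper $\mathbf H$ with denominator $q^\ell$ for which $\mathfrak F[\mathbf H]$ has the same data.
> 4. Return $\mathbf G_\ell=\widehat{\mathbf G}_++\mathbf H$.

*Computational complexity.* In the rational setting of [2], Lemma 3 there realizes $\mathfrak F[\mathbf G]$ with $n+n_w$ states. Given that realization, the large-scale work in step 2 consists of $\ell\nu$ shifted block solves. Step 3 is a fixed-pole fit of the kind used in [17]. It is a linear system of size $m\ell\nu$ with $p$ right-hand sides.

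## 4. Equivalence of the stabilization conditions

Let $\mathcal E_r(\mathbf G)$ be the infimum of the weighted error over stable systems of order at most $r$. Let $\widehat{\mathcal E}_r(\mathbf G)$ be the infimum over all systems of order at most $r$ without imaginary poles.

**Theorem 7.** *Let $\mathbf W\in\mathcal H_\infty$ satisfy (1), fix $p$, and let $\mathbf G$ range over the stable $p\times m$ systems. The following are equivalent.*

1. *There are $N,C$ such that $\mathcal E_N(\mathbf G)\le C\,\widehat{\mathcal E}_1(\mathbf G)$ for all $\mathbf G$.*
2. *There are $N,C$ such that $\mathcal E_{Nr}(\mathbf G)\le C\,\widehat{\mathcal E}_r(\mathbf G)$ for all $\mathbf G$ and all $r\ge1$.*
3. *There are $\ell,C$ such that $\|\mathbf G-\mathbf G_\ell\|_W\le C\|\mathbf G-\widehat{\mathbf G}\|_W$ for all pairs $\mathbf G,\widehat{\mathbf G}$ in Theorem 6.*
4. *$\chi_k(\mathbf W)<\infty$ for some $k$.*

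*Moreover, statement 1 implies $\chi_{N+1}(\mathbf W)\le2^{N+1}(1+C)$.*

*If $\mathbf W$ is real and all systems are required to be real, the equivalence holds with $\widehat{\mathcal E}_2$ in place of $\widehat{\mathcal E}_1$.*

*Proof.* Theorem 6 gives $4\Rightarrow3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

Assume statement 1. Fix $\mathbf f=\mathbf c/(s-\lambda)$ and a number $D>\|\Pi_-(\mathbf U\mathbf f)\|$. By (2), some stable rational $\mathbf g$ satisfies $\|\mathbf U(\mathbf f-\mathbf g)\|<D$. Let $\mathbf G$ have first row $\mathbf g^T$ and all other rows zero. Then $\widehat{\mathcal E}_1(\mathbf G)<D$. Statement 1 and the triangle inequality provide a stable proper column $\mathbf h$ of order at most $N$ with
$$
\|\mathbf U(\mathbf f-\mathbf h)\|\le(1+C)D .
$$

Let $\prod_j(s-\mu_j)$ be the least common denominator of $\mathbf h$, which has degree at most $N$. Put
$$
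\sigma(s)=\frac{\lambda+\bar\lambda}{s+\bar\lambda}\,\prod_j\frac{(\lambda+\bar\lambda)(s-\mu_j)}{(\lambda-\mu_j)(s+\bar\lambda)} .
$$
Each factor has the form $1-\alpha b_\lambda$ and has no zero in $\mathbb C_+$, so $|\alpha|\le1$. Thus $|\sigma|\le2^{N+1}$ on the axis.

The column $\mathbf v=\sigma\cdot(s-\lambda)(\mathbf f-\mathbf h)$ is proper, has denominator $(s+\bar\lambda)^{N+1}$, and satisfies $\mathbf v(\lambda)=\mathbf c$. Furthermore,
$$
\|\mathbf U\mathbf v/(s-\lambda)\|\le2^{N+1}(1+C)D .
$$
Letting $D$ decrease to $\|\Pi_-(\mathbf U\mathbf f)\|$ proves the bound on $\chi_{N+1}(\mathbf W)$, and hence statement 4.

In the real case, write $\mathbf f=\mathbf f_1+\imath\mathbf f_2$ and $\mathbf g=\mathbf g_1+\imath\mathbf g_2$, where the components have real coefficients. Each $\mathbf f_i$ has order at most two. Weighted inner products of real systems are real, so squared weighted norms add over this decomposition. Apply the hypothesis to $\mathbf g_1$ and $\mathbf g_2$ separately. The resulting $\mathbf h=\mathbf h_1+\imath\mathbf h_2$ has order at most $2N$, and the same argument bounds $\chi_{2N+1}(\mathbf W)$. $\square$

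There is also a two-sided estimate for the worst-case error factor $\Lambda_\ell$ of $\ell$-fold reflection. For $\ell\ge2$,
$$
\chi_\ell(\mathbf W)-1\;\le\;\Lambda_\ell\;\le\;1+200(\ell-1)^3\chi_{\ell-2}(\mathbf W).
$$
The upper bound is Theorem 6. The lower bound follows from (3) and the triangle inequality, applied to the pairs $\mathbf f,\mathbf g$ in the preceding proof.

## 5. Examples

In this section the systems and weights are scalar, and $w=|W|^2$ on the axis. We write $\lambda=x+\imath\omega_0$.

**Filters of bounded slope.** Suppose $|W(\imath\omega)|$ is even and its Bode plot has slope at most $20\alpha$ dB per decade in absolute value, for an integer $\alpha$. Then
$$
\chi_{2\alpha}(W)\le16^\alpha,
$$
whatever the order and dynamic range of the filter.

To see this, put $R=|\lambda|$ and $\tau=\max(|\omega|/R,\,R/|\omega|)$. The hypothesis gives $\tau^{-\alpha}\le|W(\imath\omega)/W(\imath R)|\le\tau^\alpha$. Take
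$$
v=\Big(\frac s\lambda\Big)^\alpha\Big(\frac{2x}{s+\bar\lambda}\Big)^{2\alpha}.
$$
Since $|\imath\omega+\bar\lambda|\ge x\max(1,|\omega|/R)$, we have $|Wv|\le4^\alpha|W(\imath R)|$. Also $\tau\le|\imath\omega+R|^2/(R|\omega|)$, which gives $\mathcal P[\log\tau](\lambda)\le\log4$. Hence $|U(\lambda)|\ge4^{-\alpha}|W(\imath R)|$, and Lemma 1 gives the bound.

**$A_\infty$ weights.** Suppose that on every interval the arithmetic mean of $w$ is at most $K$ times its geometric mean. Then $w$ is doubling and $\log w$ has bounded mean oscillation, with constants depending only on $K$ [7, §7.3; 13, Ch. V].

Let $I=[\omega_0-x,\omega_0+x]$. Bounded mean oscillation keeps $\mathcal P[\log w](\lambda)$ within a constant of the mean of $\log w$ over $I$ [6, Ch. VI]. Thus $|U(\lambda)|^2$ is comparable to the mean of $w$ over $I$. For $v=(2x/(s+\bar\lambda))^k$,
$$
\mathcal P[w|v|^2](\lambda)\le\frac{C_k}{|I|}\sum_{j\ge0}2^{-j(2k+2)}\int_{2^jI}w .
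$$
Once $2^{2k+2}$ exceeds the doubling constant, this is at most a constant times that mean. So $\chi_k(W)\le C$, with $k$ and $C$ depending only on $K$.

**A comb filter.** Let $W=U=(1-e^{-s})^k$ with $k\ge1$. We show that order $(k+1)r$ gives a bounded error factor, whereas order $kr-1$ does not, for any $r$ and any method.

We have
$$
|1-e^{-\imath\omega}|\le|1-e^{-\lambda}|+\min(2,|\imath\omega-\lambda|),\qquad |1-e^{-\lambda}|\ge\tfrac25\min(2,x).
$$
The choice $v=(2x/(s+\bar\lambda))^k$ therefore gives $\chi_k(W)\le7^k$, and Theorem 6 proves the first claim.

For the second, let $0<\varepsilon<\frac12$, $\lambda_j=\varepsilon+2\pi\imath j$ and $f=\sum_{j=1}^r(s-\lambda_j)^{-1}$. Since $|U(\lambda_j)|\le\varepsilon^k$, equation (2) provides a stable system $G$ with $\|G-f\|_W\le r\varepsilon^{k-1/2}$.

Let $h$ be stable and of order less than $kr$. One of the $r$ discs $|s-2\pi\imath j|<1$ contains at most $k-1$ poles $\mu_l$ of $h$, counted with multiplicity. The function
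$$
F=(f-h)(s-\lambda_j)\prod_l\frac{s-\mu_l}{\lambda_j-\mu_l}
$$
has no pole in that disc, has degree bounded in terms of $k$ and $r$, and satisfies $F(\lambda_j)=1$.

Let $J=\{\imath\omega:\frac14\le|\omega-2\pi j|\le\frac12\}$. On the concentric disc of radius $\frac12$, each linear factor of the reduced denominator of $F$ varies in modulus by a factor of at most $3$. Equivalence of norms on polynomials of bounded degree then gives $\|F\|_{L^2(J)}\ge c(k,r)>0$.

On $J$ the weight is bounded below, $|s-\lambda_j|\le1$, and each factor in the product has modulus at most $2/\varepsilon$. Hence $\|f-h\|_W\ge c'\varepsilon^{k-1}$, with $c'>0$ depending only on $k$ and $r$. Consequently
$$
\mathcal E_{kr-1}(G)\ge c'\varepsilon^{k-1}-r\varepsilon^{k-1/2},\qquad \widehat{\mathcal E}_r(G)\le r\varepsilon^{k-1/2},
$$
and the ratio is unbounded as $\varepsilon\to0$.

**A weight for which reflection succeeds and discarding fails.** Let $\varrho(\omega)=\min(1,\operatorname{dist}(\omega,\mathcal C))$, where $\mathcal C$ is the middle-thirds Cantor set. Let $W$ be outer with $w=\varrho^{1/2}$. Summing over the gaps of $\mathcal C$ shows that $\varrho^{-1/4}$ is locally integrable, while $1/w$ is not. Thus (1) holds but $w\notin A_2$. By [10], discarding the unstable part has an unbounded error factor.

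Put $\beta=\min(1,\varrho(\omega_0)+x)$. From $\varrho(\omega)\le\beta(1+|\omega-\omega_0|/x)$ we get $\mathcal P[w](\lambda)\le C\beta^{1/2}$.

For $t\ge x$, the mean of $\varrho^{-1/4}$ over $[\omega_0-t,\omega_0+t]$ is at most $C\beta^{-1/4}$. This is immediate if $t\le\varrho(\omega_0)/2$. Otherwise $\min(1,t)\ge\beta/3$, and self-similarity bounds the mean by $C\min(1,t)^{-1/4}$. It follows that $\mathcal P[\varrho^{-1/4}](\lambda)\le C\beta^{-1/4}$, and Jensen's inequality gives $|U(\lambda)|^2\ge c\beta^{1/2}$.

Therefore $\chi_0(W)<\infty$. A single reflection has a bounded error factor and does not increase the order.

**A diffusion filter.** Let $W=U=e^{-\sqrt s}$ and $\lambda=x\ge1$. Any $v$ in Lemma 1 with $v(x)=1$ has the form $P(s)/(s+x)^k$, where $\deg P\le k$ and $P(x)=(2x)^k$. The $L^2$ norm of $P$ on $[-\imath,\imath]$ is then bounded below in terms of $k$ alone. Hence
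$$
\mathcal P[w|v|^2](x)\ge c_kx^{-2k-1},\qquad\text{while}\qquad |U(x)|^2=e^{-2\sqrt x}.
$$
Every $\chi_k(W)$ is infinite. By Theorem 7, no fixed number of states stabilizes even first-order models with a bounded error factor for this filter.

## 6. Conclusions

For bounded weights satisfying the Szegő condition, a single unstable pole decides whether stability can be imposed at bounded cost in order and weighted-$\mathcal H_2$ error. When it can, repeated pole reflection followed by interpolation of $\mathfrak F[\mathbf G]$ achieves such a bound for every model without imaginary poles, however its unstable poles cluster.

The numerical constants have not been optimized, and rank-deficient weights are not covered. Two questions remain open here. The first is whether a tangential construction can remove the factor $\min(m,p)$ from the order bound. The second is whether, for scalar systems with $\chi_k(W)<\infty$ and $k\ge1$, some other choice of poles attains order $kr$ in place of $(k+1)r$.
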